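\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dis}{dis}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\Rqc}{R^{qc}}
\newcommand{\Rs}{R^{qc}_{\mathrm{SEP}}}
\newcommand{\Rl}{R^{qc}_{\mathrm{LOCC}}}

\begin{document}

\title{\textbf{Quantum-to-classical rate distortion coding\\ with separable measurements}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the quantum-to-classical rate distortion function of a finite-dimensional memoryless source, with a finite reconstruction alphabet, when the sender's measurement must be fully separable across the copies. It is the single-letter formula of Datta, Hsieh, Wilde and Winter with the Belavkin--Staszewski relative entropy in place of the usual one. The same substitution gives the whole rate region of measurement compression by separable measurements. Local operations and classical communication (LOCC) between the copies attain the separable rate distortion function for binary alphabets, but not in general. In every dimension $d\ge2$ we construct examples in which, at small distortion, the optimal rates of unrestricted, separable and LOCC measurements are arbitrarily close to $0$, $\log d$ and $2\log d$. The last two values are the largest possible.
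\end{abstract}

\section{Introduction}

Rate distortion theory asks how many bits are needed to describe a source to a prescribed accuracy \cite{Shannon}. If the source is quantum and the description is classical, then the sender, Alice, must also decide what to measure. Datta, Hsieh, Wilde and Winter \cite{DHWW} solved this problem for a memoryless source and a symbol-wise distortion observable. The optimal rate is the least quantum mutual information between the outcome of a single-copy measurement and a purifying reference, subject to the distortion constraint. Their codes come from Winter's measurement compression theorem \cite{Winter}, and they measure a long block of copies jointly.

How much does this joint measurement contribute? Ref.~\cite{DHWW} argues that collective measurements are needed in general. Its example, however, compares the optimal code only with a measurement in the eigenbasis of the source. Alice has many other options that involve no entanglement. She can use another basis, choose bases adaptively, or measure the copies weakly and return to them many times. All such strategies use only local operations and classical communication (LOCC) between the copies. They belong to the larger class of \emph{separable} measurements, whose elements are sums of tensor products of positive operators. These are exactly the measurements that never entangle the reference systems with one another.

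In this paper we find the optimal rate of separable measurements for every finite-dimensional memoryless source and every distortion observable with a finite alphabet. It is given by the formula of Ref.~\cite{DHWW}, with the mutual information defined through the Belavkin--Staszewski (BS) relative entropy \cite{BS}. We also find the trade-off between communication and common randomness for simulating a measurement by separable ones. It follows that the rate of Ref.~\cite{DHWW} can be reached by separable measurements if and only if one of its optimal single-copy measurements commutes with the source state.

Neither half of the original proof carries over. The converse in Ref.~\cite{DHWW} uses superadditivity, which fails for the BS relative entropy (see \cite{BCP,LC}). We replace it by an inequality for separable states. Achievability in Ref.~\cite{Winter} rests on the operator Chernoff bound \cite{AW}. This shows that the element which completes a random code to a measurement is positive, whereas we need it to be separable. We therefore build the code in stages, each of which is a classical covering problem and leaves an exact tensor product for the next stage to work on.

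We then show that the separable rate cannot always be reached by LOCC. Suppose that the source is a mixture of pure states with linearly independent projectors, and that the distortion is the infidelity with the state named by the output. At vanishing distortion LOCC then achieves no compression below the Shannon entropy of the mixture, however many rounds are used. This gives examples in dimension $d$ whose three rates approach $0$, $\log d$ and $2\log d$. We do not determine the LOCC rate distortion function in general.

Matsumoto characterized the BS relative entropy as the least relative entropy of two classical distributions from which a given pair of states can be prepared \cite{Matsumoto}. Recently Regula, Lami, Berta and Tomamichel \cite{RLBT} showed that it governs several dilution and channel simulation problems if the trace distance is replaced by a more demanding, maximal, distance. Here it arises under the usual error criteria, from a restriction on the measurement. Locality constraints in measurement compression were studied by Atif, Heidari and Pradhan \cite{AHP}. In their setting each copy is split between two parties, and each party still measures its shares of all the copies jointly. That separable measurements can outperform LOCC was discovered, for state discrimination, by Bennett \textit{et al.}~\cite{Bennett}.

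Section~\ref{sec-def} fixes the notation, and Section~\ref{sec-thin} develops the covering method. The main results are Theorems~\ref{thm:mc} and~\ref{thm:rd} of Section~\ref{sec-sep}, on separable measurements, and Theorem~\ref{thm:locc} and Corollary~\ref{cor:gap} of Section~\ref{sec-locc}, on LOCC.

\section{Notations and definitions}\label{sec-def}

Hilbert spaces are finite-dimensional, alphabets are finite, and logarithms are binary unless we say otherwise. The source is a state $\rho$ on $\cH_A$. We take $\cH_A$ to be the support of $\rho$, so that $\rho>0$, and we write $d=\dim\cH_A$. Each copy is purified by a reference $R$, in the state $\sum_j\sqrt{\lambda_j}|j\rangle_R|j\rangle_A$, where $\rho=\sum_j\lambda_j|j\rangle\langle j|$. An element $E$ of a positive operator-valued measure (POVM) on $A^n$ leaves $R^n$ in the unnormalized state
\[
\cR(E)\equiv\sqrt{\rho^{\otimes n}}\,E^T\sqrt{\rho^{\otimes n}},
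\]
whose trace is $\Tr\rho^{\otimes n}E$. The transpose is taken in the eigenbasis. In particular, the relation $p_x\sigma_x=\cR(\Lambda_x)$ identifies POVMs $\Lambda=\{\Lambda_x\}_{x\in\cX}$ on $A$ with ensembles $\{p_x,\sigma_x\}$ of average $\rho$.

\paragraph{Information quantities.}
Let $D(\sigma\|\tau)=\Tr\sigma(\log\sigma-\log\tau)$. For $\sigma\ge0$ and $\tau>0$, not necessarily normalized, the BS relative entropy is
\[
\hD(\sigma\|\tau)\equiv\Tr\bigl\{\tau f(\tau^{-1/2}\sigma\tau^{-1/2})\bigr\},\qquad f(u)=u\log u,\quad f(0)=0.
\]
It is continuous and positively homogeneous of degree one, and for $b>0$ it satisfies
\begin{equation}\label{scale}
\hD(\sigma\|b\tau)=\hD(\sigma\|\tau)-(\Tr\sigma)\log b .
\end{equation}
We use two further known properties.

\begin{lemma}[\cite{HP,HM}]\label{lem:known}
The function $\hD$ is jointly convex. For states $\sigma$ and $\tau>0$ we have $\hD(\sigma\|\tau)\ge D(\sigma\|\tau)$, with equality if and only if $\sigma$ and $\tau$ commute.
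\end{lemma}

For a POVM $\Lambda$ with ensemble $\{p_x,\sigma_x\}$, the mutual information $I(X;R)$ and its BS analogue are
\[
I(\Lambda)\equiv\sum_xp_xD(\sigma_x\|\rho),\qquad \hI(\Lambda)\equiv\sum_xp_x\hD(\sigma_x\|\rho).
\]
Since $\rho^{-1/2}\sigma_x\rho^{-1/2}=\Lambda_x^T/p_x$, we have
\begin{equation}\label{Ihat}
\hI(\Lambda)=H(p)-\hH(\Lambda),\qquad \hH(\Lambda)\equiv-\sum_x\Tr\{\rho\,\Lambda_x\log\Lambda_x\}\ge0 .
\end{equation}
Thus $\hI$ is continuous in $\Lambda$. It is also convex, because it equals $\sum_x\hD(\cR(\Lambda_x)\|p_x\rho)$ and both arguments are linear in $\Lambda$. The same is true of $I$.

\paragraph{Classes of measurements.}
An operator on $\cH_A^{\otimes n}$ is \emph{separable} if it is a sum of operators $E_1\otimes\cdots\otimes E_n$ with all $E_i\ge0$. The word always refers to the division into single copies, even when we group the copies into blocks. We write $E\preceq F$ if $F-E$ is separable. This order is preserved by sums and by tensor products with separable operators. A POVM is separable if all of its elements are. Note that $E$ is separable if and only if $\cR(E)$ is.

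An \emph{LOCC measurement} consists of an arbitrary finite number of rounds. In each round the earlier outcomes select one copy, together with an instrument with finitely many outcomes that is applied to this copy and its own ancillas. The ancillas start in a product state, and a copy may be selected many times. The output is a function of all the outcomes. Classical randomness is a special case of an instrument. Every LOCC measurement is separable.

\paragraph{Codes.}
A distortion observable is an operator $\Delta=\sum_x\Delta_x\otimes|x\rangle\langle x|$ on $RX$ with all $\Delta_x\ge0$. We set
\[
\dis(\Lambda)\equiv\sum_x\Tr\Delta_x\cR(\Lambda_x),\qquad D_{\min}\equiv\min_\Lambda\dis(\Lambda),\qquad D_{\max}\equiv\min_x\Tr\rho\Delta_x .
\]
A code of rate $R$ is a POVM $\Lambda^{(n)}$ on $A^n$, indexed by $\cX^n$, with at most $2^{nR}$ nonzero elements. Alice sends the outcome to the receiver, Bob. Let $\Lambda^{[i]}$ be the single-copy POVM that produces the same state of $R_iX_i$ as the code does, and call $\overline\Lambda=\frac1n\sum_i\Lambda^{[i]}$ the \emph{mean marginal} of the code. The average distortion of the code is $\dis(\overline\Lambda)$.

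The function $\Rqc(D)$ is the infimum of the rates of code sequences whose average distortion has limit superior at most $D$. Allowing only separable codes, or only LOCC codes, defines $\Rs(D)$ and $\Rl(D)$. Clearly $\Rqc\le\Rs\le\Rl$. Theorem~3 of Ref.~\cite{DHWW} states that, for $D\ge D_{\min}$,
\begin{equation}\label{dhww}
\Rqc(D)=\min_{\Lambda:\ \dis(\Lambda)\le D}I(\Lambda).
\end{equation}

\section{Thinning a separable measurement}\label{sec-thin}

We want to delete most outcomes of a tensor power of a separable POVM and to rescale the others, in such a way that what is missing from the identity is separable. We begin with two outcomes, where the problem is classical. The argument is importance sampling with a one-sided Chernoff bound. Similar pointwise covering bounds are used in the study of exact common information \cite{YT}.

In this section $N\ge3$ is an integer and $\kappa=6N^3$. The operators act on a block of a fixed number of copies, and $E^{\otimes U}$ denotes the tensor power of $E$ over the blocks in a set $U$.

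\begin{lemma}\label{lem:one}
Let $|V|\le N$ and $0<a\le1$. There is a random function $c$ on the subsets $U$ of $V$ such that
\begin{equation}\label{c-one}
0\le c(U)\le a^{-|U|},\qquad 1-\tfrac3N\le\bE\,c(U)\le1,\qquad \Pr\{c(U)\ne0\}\le\kappa a^{|U|},
\end{equation}
and such that every realization satisfies
\begin{equation}\label{dom-one}
\sum_{U\subseteq V}c(U)\,E^{\otimes U}\otimes F^{\otimes V\setminus U}\preceq(E+F)^{\otimes V}
\qquad\text{whenever}\quad 0\preceq E\preceq a(E+F).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_U$ be independent Bernoulli variables with means $\pi_U=\min\{1,\kappa a^{|U|}\}$. For $Y\subseteq V$ put
\[
g_Y=\sum_{U\subseteq Y}\frac{\xi_U}{\pi_U}\,a^{|U|}(1-a)^{|Y\setminus U|},
\]
with $0^0=1$. The binomial theorem gives $\bE g_Y=1$. Terms with $\pi_U=1$ are constant, and all other terms lie in $[0,1/\kappa]$. Hence the variance of $g_Y$ is at most $1/\kappa$, and Bernstein's inequality gives
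\[
\Pr\{g_Y>1+1/N\}\le e^{-\kappa/(3N^2)}=e^{-2N}.
\]
Let $\mathcal G$ be the event that $g_Y\le1+2/N$ for all $Y$, and define
\[
c(U)=\frac{\mathbf 1_{\mathcal G}}{1+2/N}\,\frac{\xi_U}{\pi_U}.
\]
Setting one variable $\xi_U$ equal to $1$ raises each $g_Y$ by at most $1/\kappa\le1/N$. Therefore $\Pr\{\mathcal G\mid\xi_U=1\}\ge1-2^Ne^{-2N}\ge1-1/N$, and so $\bE\,c(U)\ge(1-1/N)/(1+2/N)\ge1-3/N$. The other bounds in \eqref{c-one} are immediate.

To prove \eqref{dom-one}, let $P_1=E/a$ and $P_0=E+F-E/a$. Both are separable, and we have $E=aP_1$ and $F=P_0+(1-a)P_1$. Expanding both sides, we find that the right-hand side of \eqref{dom-one} minus the left-hand side equals
\[
\sum_{Y\subseteq V}\Bigl(1-\frac{\mathbf 1_{\mathcal G}\,g_Y}{1+2/N}\Bigr)P_1^{\otimes Y}\otimes P_0^{\otimes V\setminus Y}.
\]
Every coefficient is nonnegative.
\end{proof}

In each surviving term of \eqref{dom-one}, the blocks outside $U$ carry an exact tensor power of $F$, with no typical projector attached. We may therefore split $F$ and thin again, even if the new splitting does not commute with the old one. For a sequence $\bt=(t_1,\dots,t_N)$, we write $E_\bt=E_{t_1}\otimes\cdots\otimes E_{t_N}$ and $a(\bt)=a_{t_1}\cdots a_{t_N}$.

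\begin{lemma}\label{lem:many}
Let $E_1,\dots,E_T$ be a separable POVM, and let $a_1,\dots,a_T\in(0,1]$ satisfy
\begin{equation}\label{order}
E_t\preceq a_t\,(E_t+E_{t+1}+\cdots+E_T)\qquad(1\le t\le T).
\end{equation}
There is a random function $c$ on $\{1,\dots,T\}^N$ such that
\begin{equation}\label{c-many}
0\le c(\bt)\le\frac1{a(\bt)},\qquad\bigl(1-\tfrac3N\bigr)^T\le\bE\,c(\bt)\le1,\qquad\Pr\{c(\bt)\neq0\}\le\kappa^Ta(\bt),
\end{equation}
and such that every realization satisfies $\sum_\bt c(\bt)E_\bt\preceq I$.
\end{lemma}

\begin{proof}
For each $s\le T$ and each $V\subseteq\{1,\dots,N\}$, draw an independent function $c_{s,V}$ from Lemma~\ref{lem:one} with $a=a_s$. For a sequence $\bt$, let $U_s(\bt)=\{i:t_i=s\}$ and $V_s(\bt)=\{i:t_i\ge s\}$, and put
\[
c(\bt)=\prod_{s=1}^Tc_{s,V_s(\bt)}\bigl(U_s(\bt)\bigr).
\]
For fixed $\bt$ the factors are independent, so \eqref{c-many} follows from \eqref{c-one}.

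Let $F_s=E_s+\cdots+E_T$ and $F_{T+1}=0$, and define
\[
\Sigma(s,V)=\sum_{\bt\in\{s,\dots,T\}^V}\ \prod_{r=s}^Tc_{r,V_r(\bt)}\bigl(U_r(\bt)\bigr)\bigotimes_{i\in V}E_{t_i}.
\]
We show by downward induction on $s$ that $\Sigma(s,V)\preceq F_s^{\otimes V}$ for all $V$. For $s=T+1$, both sides are $1$ if $V$ is empty and $0$ otherwise. For $s\le T$,
\begin{align*}
\Sigma(s,V)&=\sum_{U\subseteq V}c_{s,V}(U)\,E_s^{\otimes U}\otimes\Sigma(s+1,V\setminus U)\\
&\preceq\sum_{U\subseteq V}c_{s,V}(U)\,E_s^{\otimes U}\otimes F_{s+1}^{\otimes V\setminus U}
\ \preceq\ F_s^{\otimes V}.
\end{align*}
The first inequality is the induction hypothesis. The second is \eqref{dom-one}, which applies because of \eqref{order}. Taking $s=1$ and $V=\{1,\dots,N\}$ completes the proof.
\end{proof}

\section{Quantum-to-classical rate-distortion coding with separable measurements}\label{sec-sep}

As in Ref.~\cite{DHWW}, we obtain codes by derandomizing a simulation of a measurement. Fix a POVM $\Lambda$ on $A$, and write $\Lambda_{x^n}=\Lambda_{x_1}\otimes\cdots\otimes\Lambda_{x_n}$. Consider a communication rate $C\ge0$ and a common randomness rate $S\ge0$. We call $(C,S)$ \emph{separably achievable} if the following holds for every $\gamma>0$ and all large $n$. There are $M\le2^{n(S+\gamma)}$ separable POVMs on $A^n$, indexed by $\cX^n$ and with at most $2^{n(C+\gamma)}$ nonzero elements each, whose uniform average $\widetilde\Lambda$ satisfies
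\begin{equation}\label{faithful}
\sum_{x^n}\bigl\|\cR(\widetilde\Lambda_{x^n})-\cR(\Lambda_{x^n})\bigr\|_1\le\gamma .
\end{equation}
Without the requirement of separability, the achievable region is $C\ge I(\Lambda)$, $C+S\ge H(p)$ \cite{Winter,WHBH}.

\begin{theorem}\label{thm:mc}
For a memoryless source $\rho$ and a POVM $\Lambda$ with outcome distribution $p$, the pair $(C,S)$ is separably achievable if and only if
\[
C\ge\hI(\Lambda)\qquad\text{and}\qquad C+S\ge H(p).
\]
\end{theorem}

The converse needs the following substitute for superadditivity.

\begin{lemma}\label{lem:conv}
Let $\omega$ be a separable state of $R^n$ with marginals $\omega_i$, and suppose that $w\,\omega\le\rho^{\otimes n}$ for some $w\in(0,1]$. Then
\begin{equation}\label{conv-state}
\sum_{i=1}^n\hD(\omega_i\|\rho)\le\log\frac1w .
\end{equation}
Consequently, every separable POVM on $A^n$ with outcome $X^n\in\cX^n$ and mean marginal $\overline\Lambda$ satisfies
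\begin{equation}\label{conv-code}
H(X^n)\ge n\,\hI(\overline\Lambda).
\end{equation}
\end{lemma}

\begin{proof}
We use natural logarithms in this proof. Mixing $\omega$ with $\rho^{\otimes n}$ preserves the hypotheses, so by continuity we may assume that every $\omega_i>0$. A supporting hyperplane of a convex, positively homogeneous function passes through the origin. Hence there are Hermitian operators $K_i,G_i$ such that
\begin{equation}\label{tangent}
\hD(\tau\|\tau')\ge\Tr\tau K_i-\Tr\tau'G_i\qquad\text{for all }\tau,\tau'>0,
\end{equation}
with equality at $(\omega_i,\rho)$.

At the point $(\omega_i,b\rho)$, equations \eqref{scale} and \eqref{tangent} give $-\ln b\ge(1-b)\Tr\rho G_i$ for all $b>0$. This forces $\Tr\rho G_i=1$, and therefore $\hD(\omega_i\|\rho)=\Tr\omega_iK_i-1$. At the point $(\tau,b\tau)$, where $\tau>0$ is a state and $b=\exp(1-\Tr\tau K_i)$, they give
\begin{equation}\label{expo}
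\exp(\Tr\tau K_i-1)\le\Tr\tau G_i .
\end{equation}
By continuity \eqref{expo} holds for all states $\tau$. In particular $G_i>0$.

Now write $\omega=\bE[\tau_1\otimes\cdots\otimes\tau_n]$ for random states $\tau_i$. Then
\[
\exp\sum_i\hD(\omega_i\|\rho)
\le\bE\prod_i\exp(\Tr\tau_iK_i-1)
\le\Tr\{\omega\,(G_1\otimes\cdots\otimes G_n)\}
\le\frac1w\prod_i\Tr\rho G_i=\frac1w .
\]
The first inequality is Jensen's, the second is \eqref{expo}, and the third uses $w\,\omega\le\rho^{\otimes n}$. This proves \eqref{conv-state}.

Let the outcome $x^n$ of a separable POVM have probability $w(x^n)>0$, and let it leave $R^n$ in the state $\omega^{x^n}$. This state is separable, and $w(x^n)\omega^{x^n}\le\rho^{\otimes n}$. Hence
\[
H(X^n)\ge\sum_i\sum_{x^n}w(x^n)\hD(\omega_i^{x^n}\|\rho)\ge\sum_i\hI(\Lambda^{[i]})\ge n\,\hI(\overline\Lambda).
\]
The second inequality follows from the convexity of $\hD$, on merging the sequences with the same $i$th letter. The third is the convexity of $\hI$.
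\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
We begin with achievability, at the corner point $(C,S)=(\hI,\hH)$. We omit the argument $\Lambda$, and we fix $\gamma>0$.

\emph{Step 1: a POVM on $m$ copies.} Let $m\ge2$. Consider the pairs $z=(x^m,\mu)$ in which $\mu\in(0,1]$ is a nonzero eigenvalue of $\Lambda_{x^m}$, and let $\Pi_z$ be the corresponding spectral projector. This is the decomposition that underlies Matsumoto's optimal reverse test \cite{Matsumoto}. Since $\Lambda_{x^m}$ is diagonal in a product basis, we have $0\preceq\Pi_z\preceq I$. The operators $\Gamma_z=\mu\Pi_z$ form a separable POVM that refines $\Lambda^{\otimes m}$. The identity $f(E\otimes F)=f(E)\otimes F+E\otimes f(F)$ gives
\begin{equation}\label{mu}
-\sum_z\Tr\{\rho^{\otimes m}\Gamma_z\}\log\mu=m\hH .
\end{equation}

We now hold back a fraction $1/m$ of this POVM as a reserve. Form the list $E_1,\dots,E_T$ as follows:
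\begin{itemize}
\item first all the operators $(1-1/m)\Gamma_z$, in any order, with $a_t=\min\{1,m\mu\}$;
\item then all the operators $\Gamma_z/m$, with $a_t=1$.
\end{itemize}
Condition \eqref{order} is trivial when $a_t=1$. Otherwise $E_t$ lies in the first half of the list. The second half sums to $I/m$, so
\[
E_t\preceq\mu I=a_t\,I/m\preceq a_t(E_t+\cdots+E_T).
\]

Let $q_t=\Tr\rho^{\otimes m}E_t$ and $\alpha=-\sum_tq_t\log a_t$. We have $a_t\ge\mu$ throughout the list, and $a_t\le m\mu$ in its first half. By \eqref{mu},
\[
(m-1)\hH-\log m\le\alpha\le m\hH .
\]
Each $\mu$ is a product of $m$ numbers from a fixed set of size at most $d|\cX|$. Hence
\[
H(q)\le mH(p)+d|\cX|\log(m+1)+1 .
\]
In view of \eqref{Ihat}, we can fix $m$ so large that
\begin{equation}\label{rates}
H(q)-\alpha+3\le m(\hI+\gamma/2),\qquad\alpha+2\le m(\hH+\gamma/2).
\end{equation}
From now on $m$ and $T$ are constants. The number $N$ of blocks tends to infinity, and $n=mN$.

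\emph{Step 2: one sparse measurement.} Write $q(\bt)=q_{t_1}\cdots q_{t_N}$. Let $\cT$ be the set of sequences with
\[
|\log q(\bt)+NH(q)|\le N\qquad\text{and}\qquad|\log a(\bt)+N\alpha|\le N .
\]
Then $|\cT|\le2^{N(H(q)+1)}$, and $q(\cT)\to1$ by the law of large numbers. Draw $c$ from Lemma~\ref{lem:many}. The expected number of $\bt\in\cT$ with $c(\bt)\ne0$ is at most $\kappa^T2^{N(H(q)-\alpha+2)}$. By Markov's inequality, this number exceeds
\[
L=2^{N(H(q)-\alpha+3)}
\]
with probability at most $\kappa^T2^{-N}$. Put $\bar c=0$ if that happens, and $\bar c=c\,\mathbf 1_\cT$ otherwise.

Every realization of $\bar c$ has at most $L$ nonzero values, is bounded by $2^{N(\alpha+1)}$, and satisfies $\sum_\bt\bar c(\bt)E_\bt\preceq I$. Moreover $\bE\,\bar c(\bt)\le1$. Taking the trace of $\sum_\bt c(\bt)E_\bt\preceq I$ against $\rho^{\otimes n}$ shows that $\sum_\bt q(\bt)c(\bt)\le1$ always holds. It follows that
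\begin{equation}\label{mass}
\sum_\bt q(\bt)\,\bE\,\bar c(\bt)\ge\bigl(1-\tfrac3N\bigr)^Tq(\cT)-\kappa^T2^{-N}\longrightarrow1,
\end{equation}
because $\kappa^T$ is a polynomial in $N$.

Each $\bt$ determines a sequence $x^n(\bt)$, and $\Lambda_{x^n}$ is the sum of the $E_\bt$ with $x^n(\bt)=x^n$. Give the operator $\bar c(\bt)E_\bt$ the label $x^n(\bt)$, give the remainder $I-\sum_\bt\bar c(\bt)E_\bt$ a fixed label, and add up operators with the same label. The result is a separable POVM with at most $L+1$ nonzero elements.

\emph{Step 3: averaging.} Draw $M=2^{\lceil N(\alpha+2)\rceil}$ independent copies of $\bar c$, and let $\tilde c$ be their mean. The variance of $\tilde c(\bt)$ is at most $2^{N(\alpha+1)}/M\le2^{-N}$. By \eqref{mass},
\[
\bE\sum_\bt q(\bt)|\tilde c(\bt)-1|\le2^{-N/2}+\sum_\bt q(\bt)\bigl(1-\bE\,\bar c(\bt)\bigr)\longrightarrow0 .
\]
Let $\widetilde\Lambda$ be the average of the $M$ corresponding POVMs. Since $\|\cR(E_\bt)\|_1=q(\bt)$, the left-hand side of \eqref{faithful} is at most
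\[
\sum_\bt q(\bt)|\tilde c(\bt)-1|+\sum_\bt q(\bt)\bigl(1-\tilde c(\bt)\bigr),
\]
where the second sum accounts for the remainders. For large $N$, some realization therefore satisfies \eqref{faithful}. By \eqref{rates}, the numbers $L+1$ and $M$ are within the required bounds. If $n$ is not a multiple of $m$, Alice measures the leftover copies with $\Lambda$, which multiplies the number of outcomes by a constant. Thus $(\hI,\hH)$ is separably achievable.

For $0\le S<\hH$, divide the $M$ POVMs into $\min\{M,2^{\lceil nS\rceil}\}$ groups of equal size, and replace each group by its average. These averages are separable, they have at most $2^{n(H(p)-S+2\gamma)}$ nonzero elements, and $\widetilde\Lambda$ is unchanged. Hence $(H(p)-S,S)$ is separably achievable. Increasing either rate gives the rest of the region.

We turn to the converse. Apply \eqref{conv-code} to each of the $M$ POVMs in a simulation. By the convexity of $\hI$, the mean marginal $\Lambda'$ of $\widetilde\Lambda$ satisfies $C+\gamma\ge\hI(\Lambda')$. Taking marginals in \eqref{faithful} gives $\sum_x\|\cR(\Lambda'_x)-\cR(\Lambda_x)\|_1\le\gamma$. Hence $\Lambda'\to\Lambda$ as $\gamma\to0$, and $C\ge\hI(\Lambda)$ by continuity. Finally, $\widetilde\Lambda$ is supported on at most $2^{n(C+S+2\gamma)}$ sequences, and by \eqref{faithful} these have probability at least $1-\gamma$ under $p^{\otimes n}$. The asymptotic equipartition property gives $C+S\ge H(p)$.
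\end{proof}

We can now state the counterpart of \eqref{dhww}.

\begin{theorem}\label{thm:rd}
For a memoryless source $\rho$, a distortion observable $\Delta$, and any $D\ge D_{\min}$,
\begin{equation}\label{main}
\Rs(D)=\min_{\Lambda:\ \dis(\Lambda)\le D}\hI(\Lambda)
=\min_{\Lambda:\ \dis(\Lambda)\le D}\ \sum_x\Tr\Bigl\{\rho\,\Lambda_x\log\frac{\Lambda_x}{\Tr\rho\Lambda_x}\Bigr\}.
\end{equation}
If some minimizer has mutually commuting elements, as is always the case for $|\cX|=2$, then $\Rl(D)=\Rs(D)$. The rate is then achieved by one von Neumann measurement on each copy, followed by classical coding.
\end{theorem}

\begin{proof}
For achievability, apply Theorem~\ref{thm:mc} to a minimizer $\Lambda$, with $C=\hI(\Lambda)$ and $S=\hH(\Lambda)$. By \eqref{faithful}, the average distortion of $\widetilde\Lambda$ is at most $D+\gamma\|\Delta\|_\infty$. At least one of the $M$ separable POVMs does as well as their average, and it is a code of rate $\hI(\Lambda)+\gamma$. Now let $\gamma$ tend to zero slowly with $n$.

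For the converse, \eqref{conv-code} shows that every separable code of rate $R$ satisfies $R\ge\hI(\overline\Lambda)$. Given a sequence of such codes with limiting distortion at most $D$, let $\Lambda$ be a limit point of their mean marginals. Then $\dis(\Lambda)\le D$ and $R\ge\hI(\Lambda)$.

Finally, suppose that a minimizer has the form $\Lambda_x=\sum_yW(x|y)|y\rangle\langle y|$ in some orthonormal basis. Measuring every copy in this basis produces a classical memoryless source $Y$ with distribution $\langle y|\rho|y\rangle$. Its distortion measure is $\Tr\{\Delta_x\cR(|y\rangle\langle y|)\}/\langle y|\rho|y\rangle$. The test channel $W$ has distortion $\dis(\Lambda)$ and conditional entropy $H(X|Y)=\hH(\Lambda)$, so $I(X;Y)=\hI(\Lambda)$. Shannon's theorem \cite{Shannon} gives codes at every rate above this value.
\end{proof}

Lemma~4 of Ref.~\cite{DHWW} shows that a classical strategy is optimal when the $\Delta_x$ are diagonal in the Schmidt basis of the source. Theorem~\ref{thm:rd} lets us say when entangled measurements are indispensable.

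\begin{corollary}\label{cor:eq}
For $D\ge D_{\min}$, we have $\Rs(D)=\Rqc(D)$ if and only if some minimizer in \eqref{dhww} has all of its elements commuting with $\rho$. In particular:
\begin{itemize}
\item[(a)] If every difference $\Delta_x-\Delta_{x'}$ commutes with $\rho$, then $\Rs=\Rqc$.
\item[(b)] If no difference $\Delta_x-\Delta_{x'}$ with $x\ne x'$ commutes with $\rho$, then $\Rs(D)>\Rqc(D)$ for all $D_{\min}<D<D_{\max}$.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:known}, $\hI(\Lambda)\ge I(\Lambda)$, with equality exactly when every $p_x\sigma_x$, or equivalently every $\Lambda_x$, commutes with $\rho$. Comparing \eqref{dhww} with \eqref{main} gives the first assertion.

Let $\cP$ be the pinching by the spectral projectors of $\rho$. In case (a), replacing each $\sigma_x$ by $\cP(\sigma_x)$ preserves the average state and the distortion, and it does not increase $I$. Hence there is a minimizer that commutes with $\rho$.

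In case (b), note that $\Rqc$ is convex, is positive below $D_{\max}$, and vanishes at $D_{\max}$. It is therefore Lipschitz near $D$, and there is $\nu>0$ such that
\begin{equation}\label{slope}
\Rqc(D-s)\ge\Rqc(D)+\nu s\qquad\text{for small }s>0.
\end{equation}
Suppose that a minimizing ensemble commutes with $\rho$, and discard the letters with $p_x=0$. Recall that $I=H(\rho)-\sum_xp_xH(\sigma_x)$. Replacing each $\sigma_x$ by $(1-s)\sigma_x+s\rho$ changes the distortion by $O(s)$. If some $\sigma_x$ were singular, this would lower $I$ by an amount of order $s\log(1/s)$, contradicting the Lipschitz property. So every $\sigma_x>0$.

Since $I>0$, there are two distinct letters $x,x'$ in use. The operator $\Theta=(\mathrm{id}-\cP)(\Delta_x-\Delta_{x'})$ is nonzero. It is orthogonal to every operator that commutes with $\rho$, and in particular to the identity, to $\log\sigma_x$ and to $\log\sigma_{x'}$. For small $s>0$, replace $\sigma_x$ by $\sigma_x-s\Theta/p_x$ and $\sigma_{x'}$ by $\sigma_{x'}+s\Theta/p_{x'}$. This keeps the average state, lowers the distortion by $s\Tr\Theta^2$, and changes $I$ by only $O(s^2)$. That contradicts \eqref{slope}.
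\end{proof}

\noindent\textbf{Example.} The source considered in Ref.~\cite{DHWW} is the uniform mixture of $|0\rangle$ and $|+\rangle$, and the distortion is the infidelity with the state named by the output. Let $\mathsf X,\mathsf Z$ be the Pauli matrices in the eigenbasis of $\rho$. Then
\[
\rho=\tfrac12\bigl(I+\mathsf Z/\sqrt2\bigr),\qquad\Delta_\pm=\tfrac12\bigl(I-(\mathsf Z\pm\mathsf X)/\sqrt2\bigr).
\]
The problem is invariant under complex conjugation, and under conjugation by $\mathsf Z$ combined with an exchange of the two letters. By convexity, in both \eqref{dhww} and \eqref{main} it suffices to consider $\Lambda_\pm=(I\pm t\mathsf X)/2$. This POVM has $\sigma_\pm=\frac12(I+(\mathsf Z\pm t\mathsf X)/\sqrt2)$ and distortion $(1-t)/4$. Both information quantities are even and convex in $t$, so $t=1-4D$ is optimal. With $h$ denoting the binary entropy, we obtain for $0\le D\le1/4$
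\begin{align*}
\Rqc(D)&=h\bigl(\sin^2\tfrac\pi8\bigr)-h\Bigl(\tfrac12-\tfrac12\sqrt{1-4D+8D^2}\Bigr),\\
\Rs(D)&=\Rl(D)=1-h(2D).
\end{align*}
The first curve was obtained numerically in Ref.~\cite{DHWW}. Measurement in the eigenbasis cannot reach any $D<1/4$, as observed there, but measurement in the conjugate basis is optimal among all separable strategies. At $D=0$, entangled measurements lower the rate from $1$ bit to about $0.601$ bits.

\section{Quantum-to-classical rate-distortion coding with LOCC}\label{sec-locc}

In the example, the separable rate is achieved by measuring the copies one at a time. We now show that in general it cannot be achieved even by interactive local measurements. We keep the form of the example and allow more states. Only their projectors need to be linearly independent, so there can be up to $d^2$ of them.

\begin{theorem}\label{thm:locc}
Let $\{\psi_x\}_{x\in\cX}$ be linearly independent rank-one projectors. Let $\rho=\sum_xp_x\psi_x$ with all $p_x>0$, and let $\Delta_x=I-\psi_x$. Then
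\[
\Rqc(0)=H(\rho),\qquad\Rs(0)=\sum_xp_x\log\Tr\{\psi_x\rho^{-1}\},\qquad\Rl(0)=H(p),
\]
and all three functions are continuous at $D=0$.
\end{theorem}

\begin{proof}
Zero distortion forces $\sigma_x=\psi_x$ for every letter in use, and linear independence then forces the probabilities to be $p_x$. So there is exactly one POVM of zero distortion. Evaluating \eqref{dhww} and \eqref{main} on it gives the first two formulas. The continuity of these two functions at zero follows by compactness. Applying this POVM to each copy, and compressing the outcomes with vanishing error probability, gives $\Rl(0)\le H(p)$.

It remains to prove that $\liminf_{D\downarrow0}\Rl(D)\ge H(p)$. We use natural logarithms. As in direct sum arguments for information complexity \cite{BJKS}, we divide the information in the transcript among the copies. The key point is that rounds acting on other copies reveal almost nothing about $X_i$.

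Consider an LOCC code with outcomes $Y_1,\dots,Y_r$. Round $k$ acts on the copy $i_k$, which is a function of $Y^{k-1}$. Let $D_i$ be the distortion of the $i$th letter, and let $\overline D=\frac1n\sum_iD_i$. Conditioned on $Y^k$, let $\tau^i_k$ be the state of $R_i$, and let $\pi^i_k\in\mathbb R^\cX$ be the distribution of the final output $X_i$. Both are martingales in $k$. The conditional state of all the systems is a product over the copies, and round $k$ changes only the factor $i_k$. Thus
\begin{equation}\label{frozen}
\tau_k^i=\tau^i_{k-1}\qquad\text{whenever }i_k\ne i .
\end{equation}

By linear independence, there is a linear map $Q$ from Hermitian operators to $\mathbb R^\cX$ that sends each $\psi_x$ to the unit vector $e_x$. Note that $Q(\rho)=p$. Choose $\beta$ such that $\|Q(Z)\|^2\le\frac\beta2\Tr Z^2$ for all Hermitian $Z$, where the norm is Euclidean. Every state $\tau$ satisfies $\Tr(\psi_x-\tau)^2\le2\Tr\Delta_x\tau$. Since $\pi^i_r=e_{X_i}$, the martingale $\pi^i_k-Q(\tau_k^i)$ ends with
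\[
\bE\|\pi^i_r-Q(\tau^i_r)\|^2=\bE\|Q(\psi_{X_i}-\tau^i_r)\|^2\le\beta D_i .
\]
Martingale increments are orthogonal. Together with \eqref{frozen}, this gives
\begin{equation}\label{qv}
\|\pi^i_0-p\|^2+\sum_k\bE\bigl[\mathbf 1_{\{i_k\ne i\}}\|\pi^i_k-\pi^i_{k-1}\|^2\bigr]\le\beta D_i .
\end{equation}

For $\eta\ge0$, define $\Phi_\eta(\pi)=\sum_x(\pi(x)+\eta)\ln(\pi(x)+\eta)$ on the probability simplex, so that $\Phi_0=-H$. Fix $\eta>0$. The function $\Phi_0-\Phi_\eta$ is convex. The function $\Phi_\eta$ has Hessian at most $1/\eta$ and a finite Lipschitz constant $\ell_\eta$, and it takes the same value $\phi_\eta$ at every $e_x$. Since $X^n$ is a function of $Y^r$,
\begin{align*}
H(X^n)&=\sum_kI(X^n;Y_k|Y^{k-1})\\
&\ge\sum_i\sum_k\bE\bigl[\mathbf 1_{\{i_k=i\}}\bigl(\Phi_0(\pi_k^i)-\Phi_0(\pi^i_{k-1})\bigr)\bigr]\\
&\ge\sum_i\sum_k\bE\bigl[\mathbf 1_{\{i_k=i\}}\bigl(\Phi_\eta(\pi_k^i)-\Phi_\eta(\pi^i_{k-1})\bigr)\bigr]\\
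&\ge\sum_i\Bigl(\phi_\eta-\Phi_\eta(\pi^i_0)-\frac{\beta D_i}{2\eta}\Bigr)\\
&\ge n\Bigl(\phi_\eta-\Phi_\eta(p)-\ell_\eta\sqrt{\beta\overline D}-\frac{\beta\overline D}{2\eta}\Bigr).
\end{align*}
The first inequality keeps only the letter $X_{i_k}$ of $X^n$, for each value of $Y^{k-1}$. The second is the conditional Jensen inequality for $\Phi_0-\Phi_\eta$. For the third, the sum over all rounds telescopes to $\phi_\eta-\Phi_\eta(\pi_0^i)$. The rounds with $i_k\ne i$ contribute at most $\beta D_i/(2\eta)$ to it, by Taylor's theorem and \eqref{qv}, because the linear terms have zero conditional mean. The last inequality uses \eqref{qv} and the concavity of the square root.

The resulting bound on $H(X^n)/n$ depends on neither $n$ nor $r$, and $H(X^n)/n$ is at most the rate of the code. Hence $\liminf_{D\downarrow0}\Rl(D)\ge\phi_\eta-\Phi_\eta(p)$. The right-hand side tends to $H(p)$ as $\eta\to0$.
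\end{proof}

The next result gives the worst-case cost of each restriction in dimension $d$.

\begin{corollary}\label{cor:gap}
For every source of dimension $d$, every distortion observable and every $D\ge D_{\min}$,
\[
\Rs(D)\le\log d\qquad\text{and}\qquad\Rl(D)\le2\log d .
\]
Conversely, for every $d\ge2$ and $\varepsilon>0$, there are a source of dimension $d$, a distortion observable with $d^2$ letters and $D_{\min}=0$, and a number $D_0>0$ such that, for $0\le D\le D_0$,
\[
\Rqc(D)\le\varepsilon,\qquad\Rs(D)\ge\log d-\varepsilon,\qquad\Rl(D)\ge2\log d-\varepsilon .
\]
\end{corollary}

\begin{proof}
The eigenvalues of $\Lambda_x$ are at most $\Tr\Lambda_x$. Therefore $\hI(\Lambda)\le\sum_xp_x\log(\Tr\Lambda_x/p_x)\le\log d$, by Jensen's inequality. The value $D_{\min}$ is attained at an extreme POVM. Its nonzero elements are linearly independent, so there are at most $d^2$ of them. Applying it to each copy is an LOCC code of rate $2\log d$.

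For the examples we use a standard informationally complete POVM \cite{DPS}. Let $W_x$, $x\in\mathbb Z_d^2$, be the Weyl operators. Choose a unit vector $v$ with $\langle v|W_x|v\rangle\ne0$ for all $x$. Such vectors are dense, since each condition excludes the zero set of a nonzero polynomial in the real and imaginary parts of $v$. The operators
\[
\Lambda_x=\tfrac1d\,W_x|v\rangle\langle v|W_x^\dagger
\]
form a POVM. Their Fourier transforms over $\mathbb Z_d^2$ are nonzero multiples of the $d^2$ Weyl operators, so they are linearly independent.

Let $\rho=(1-\eta)|0\rangle\langle0|+\eta I/d$ with $0<\eta\le1$. Define $p_x\psi_x=\cR(\Lambda_x)$ and $\Delta_x=I-\psi_x$. Theorem~\ref{thm:locc} applies, and $\Lambda$ is the POVM of zero distortion. Since $\hH(\Lambda)=\log d$,
\begin{equation}\label{three}
\Rqc(0)=H(\rho),\qquad\Rs(0)=H(p)-\log d,\qquad\Rl(0)=H(p).
\end{equation}
Take $\eta$ so small that $H(\rho)<\varepsilon$. As $v$ approaches $d^{-1/2}\sum_j|j\rangle$, every $p_x$ tends to $1/d^2$. So we can choose $v$ with $H(p)>2\log d-\varepsilon$. Continuity at $D=0$ provides $D_0$.
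\end{proof}

The gap between separable and LOCC measurements does not require a nearly pure source. For $\eta=1$ the source is maximally mixed, and the three rates in \eqref{three} are exactly $\log d$, $\log d$ and $2\log d$.

\section{Conclusions and discussions}

For finite-dimensional memoryless sources, requiring Alice's measurement to be separable replaces the usual relative entropy by that of Belavkin and Staszewski. This holds both in quantum-to-classical rate distortion coding and in measurement compression. The difference between the minima in \eqref{main} and \eqref{dhww} is thus exactly the rate that entangled measurements save. It can come arbitrarily close to $\log d$, and the saving over LOCC can come arbitrarily close to $2\log d$.

Several questions remain. We have found $\Rl$ only when a minimizer in \eqref{main} has commuting elements, and at zero distortion in the setting of Theorem~\ref{thm:locc}. A general formula would have to account for the value of returning to a copy that has already been partly measured. Our separable codes also converge slowly, since the number of stages is exponential in the inner block length $m$. We do not know whether this is necessary. Finally, Ref.~\cite{DHWW} treats quantum side information held by Bob as well. It would be interesting to know whether the rate of a separable encoder has a single-letter form in that setting.

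\end{document}
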